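\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\newcommand{\Pro}{{\sf P}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Gc}{\mathscr{G}}
\newcommand{\ccab}{\mathcal{C}_{\alpha,\beta}(\mathcal{P})}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}

\begin{document}

\title{Multichannel Sequential Detection with Non-i.i.d.\ Data: Necessary and Sufficient Conditions and Second-Order Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential detection of a signal in an unknown subset of channels whose observations follow a general stochastic model. The generalized and the mixture sequential likelihood ratio tests are known to minimize the first $r$ moments of the sample size, up to a factor $1+o(1)$, when the normalized log-likelihood ratios converge $r$-completely. We sharpen both the hypothesis and the conclusion of this theorem. First, we give a necessary and sufficient condition for its conclusion to hold for all moments of order less than $r$. The characterization extends to nonlinear normalizations and random information rates. Second, we show that for log-likelihood ratios with stationary increments, complete convergence already implies that the expected sample sizes are within an additive constant of the optimal ones, unless the two error probabilities are extremely unbalanced. No Markov, mixing or ergodicity assumption is needed. Without stationarity, the excess is at most of order $\log|\log\alpha|$ on average over the logarithm of the error level $\alpha$. We find the best constant in this bound and show that the averaging cannot be removed. Examples include autoregressions with arbitrary coefficients, invariant $t$-tests and fading channels.
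\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} detection systems observe several data streams at once and must decide whether any of them carries a signal. Radars, sensor networks and traffic monitors are typical examples \cite{FT,TLY}. The affected streams are unknown, and successive observations are usually dependent. Sampling should end as soon as a false alarm probability $\alpha$ and a missed detection probability $\beta$ can be guaranteed.

For this problem, Fellouris and Tartakovsky \cite{FT} analyzed the Generalized Sequential Likelihood Ratio Test (G-SLRT) and its mixture counterpart (M-SLRT). Their main theorem states that both tests minimize the first $r$ moments of the sample size to first order if the normalized log-likelihood ratios (LLRs) converge $r$-completely. It continues the work of Lai \cite{Lai} and of \cite{T98,TLY}, where $r$-quick convergence was assumed. The most general versions that we know of allow nonlinear normalizations, but they also assume $r$-complete convergence to a constant and are also of first order \cite{T24,survey}. Optimality up to an additive constant, called second-order optimality, is known for i.i.d.\ observations \cite{Lorden,FT13,LiuSong}, where even finer results are available. For dependent data, Irle \cite{Irle} proved an optimality property of sequential probability ratio tests (SPRTs) without overshoot, and Fuh \cite{Fuh} obtained corrected approximations and asymptotic optimality for the SPRT in hidden Markov models.

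We address two questions that this theory leaves open: which condition is actually needed, and how large the remainder is. Theorem~\ref{Th:iff} answers the first. For the linear normalization, the first-order result holds for all moments of order $q<r$ if and only if the \emph{reciprocal} of the normalized LLR, suitably truncated, converges in $\mathcal L^q$ for all $q<r$. More generally, whenever the optimal moments of order less than $r$ have positive limits on a common regular scale, both tests attain them. Theorems~\ref{Th:stat} and~\ref{Th:average} answer the second. Take $\alpha=\beta$ for simplicity. Then \cite{FT} bounds the excess expected sample size by $o(|\log\alpha|)$. We show that under the same hypothesis the excess is $O(1)$ if the LLR increments are stationary. Without stationarity it is on average at most $(1+o(1))I^{-1}\log|\log\alpha|$, where $I$ is the information rate. Neither bound can be improved.

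Our lower bounds use Wald's change of measure, as in \cite{Lai}, in a form close to the converse bounds of information-spectrum theory \cite{Han}. The necessity part of Theorem~\ref{Th:iff} is related to the work of Ram and Ramdas \cite{RR}, who turn tests with a given almost sure or in-probability rate into an e-process with the corresponding growth rate. The second-order result rests on a maximal inequality for the occupation times of a random walk with stationary increments. Berbee \cite{Berbee} bounded the visits of such a walk to the translates of one fixed set by its behavior near the origin. We need intervals of all lengths at once, and we handle them by the mass transport principle (see, e.g., \cite{Chin}).

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:LB} gives the lower bounds. Sections~\ref{sec:first} and~\ref{sec:second} treat first- and second-order optimality. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} concludes. The occupation time estimates and two counterexamples are proved in the Appendix.

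\section{Problem Formulation}\label{sec:form}

There are $K$ channels, and $\Fc_t$ is the information available at time $t\in\bN$. Let $\cP$ be a class of nonempty subsets of $\{1,\dots,K\}$. The data have law $\Pro_0$ when there is no signal, and law $\Pro^\cA$ when the affected subset is $\cA\in\cP$. These laws are mutually absolutely continuous on each $\Fc_t$, and
\[
Z_t^\cA=\log\frac{d\Pro^\cA}{d\Pro_0}\Big|_{\Fc_t},\qquad Z_0^\cA=0 .
\]
In \cite{FT} the channels are independent, with laws $\Pro_0^k$ or $\Pro_1^k$ and local LLRs $Z^k$, so that $Z^\cA=\sum_{k\in\cA}Z^k$. We assume independence of the channels only where we refer to local LLRs.

A sequential test consists of a stopping time $\tau\in\bN\cup\{\infty\}$ and an $\Fc_\tau$-measurable decision $d\in\{0,1\}$, made on $\{\tau<\infty\}$. We consider the class
\[
\ccab=\Big\{(\tau,d):\ \Pro_0(d=1)\le\alpha,\ \max_{\cA\in\cP}\Pro^\cA(d=0)\le\beta\Big\}
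\]
and write $\alpha_{\max}=\max(\alpha,\beta)$. Each of the two tests of \cite{FT} stops when a statistic first leaves $(-a,b)$, and declares a signal if the exit is through $b$. The statistics and thresholds are
\begin{align*}
\text{G-SLRT:}&\quad \max_{\cA\in\cP}Z_t^\cA, && a=|\log\beta|,\quad b=|\log(\alpha/|\cP|)|,\\
\text{M-SLRT:}&\quad \log\sum_{\cA\in\cP}p_\cA e^{Z_t^\cA}, && a=|\log(\beta p_{\min})|,\quad b=|\log\alpha| .
\end{align*}
Here the $p_\cA$ are fixed positive weights with sum one and minimum $p_{\min}$. Both tests belong to $\ccab$ by Wald's likelihood ratio identity \cite[Lemmas 4.1 and 5.1]{FT}. We write $\tau^*$ for the stopping time of either test.

To treat all hypotheses together, we fix the true law $\Pro$, with expectation $\Exp$, and set
\[
(Y_t,L,\gamma)=\begin{cases}
\big(Z_t^\cA,\ |\log\alpha|,\ \beta\big) & \text{if } \Pro=\Pro^\cA,\\[2pt]
\big(\min_{\cA\in\cP}(-Z_t^\cA),\ |\log\beta|,\ \alpha\big) & \text{if } \Pro=\Pro_0 .
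\end{cases}
\]
The \emph{components} of $Y$ are the single process $Z^\cA$ in the first case and the processes $-Z^\cA$, $\cA\in\cP$, in the second. Let
\[
V_q(\alpha,\beta)=\inf_{(\tau,d)\in\ccab}\Exp[\tau^q],\qquad T(x)=\inf\{t\in\bN:Y_t\ge x\}.
\]
Put $\kappa=\log|\cP|$ for the G-SLRT and $\kappa=|\log p_{\min}|$ for the M-SLRT. In all cases $e^\kappa\ge|\cP|$, and the definitions of the tests give
\begin{equation}\label{dom}
\tau^*\le T(L+\kappa).
\end{equation}
The letters $C,C'$ denote constants that do not depend on $\alpha$ or $\beta$.

The main result of \cite[Theorems 4.2 and 5.1]{FT} assumes $r$-complete convergence: for some $r\in\bN$, some $I_0^k,I_1^k\in(0,\infty)$, every $k$ and every $\varepsilon>0$,
\begin{equation}\label{complete}
\sum_{t\ge1}t^{r-1}\Big[\Pro_0^k\big(|Z_t^k/t+I_0^k|>\varepsilon\big)+\Pro_1^k\big(|Z_t^k/t-I_1^k|>\varepsilon\big)\Big]<\infty .
\end{equation}
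Its conclusion is that, for $1\le q\le r$,
\begin{equation}\label{FO}
\Exp[(\tau^*)^q]\sim(L/I)^q\sim V_q(\alpha,\beta)\quad\text{as }\alpha_{\max}\to0,
\end{equation}
where $I=\sum_{k\in\cA}I_1^k$ under $\Pro^\cA$ and $I=\min_{\cA\in\cP}\sum_{k\in\cA}I_0^k$ under $\Pro_0$. By a union bound, \eqref{complete} implies the two weaker conditions
\begin{gather}
Y_t/t\to I\in(0,\infty)\quad\text{in probability},\label{WLLN}\\
U_r(\delta):=\sum_{t\ge1}t^{r-1}\Pro(Y_t\le\delta t)<\infty\quad\text{for some }\delta>0 .\label{left}
\end{gather}

\section{Lower Bounds on the Optimal Performance}\label{sec:LB}

After a test has stopped with the correct decision, $Y$ is unlikely ever to be much below $L$. The next lemma makes this precise and holds in every model.

\begin{lemma}\label{Lem:com}
Let $(\tau,d)\in\ccab$, and let $H$ be the event that this test stops with the decision that is correct under $\Pro$. For every $y\in\bR$,
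\begin{equation}\label{com}
\Pro\big(H,\ Y_t\le y\text{ for some }t\ge\tau\big)\le|\cP|e^{y-L}.
\end{equation}
Consequently, for every $t\in\bN$,
\begin{align}
\Pro(Y_t\le y)&\le\Pro(\tau>t)+\gamma+|\cP|e^{y-L},\label{com1}\\
\Pro(\tau<T(y))&\le\gamma+|\cP|e^{y-L}.\label{com2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\rho=\inf\{t\ge\tau:Y_t\le y\}$. The events $H_n=H\cap\{\rho=n\}\in\Fc_n$ are disjoint. If $\Pro=\Pro^\cA$, then $\Pro(H_n)\le e^y\Pro_0(H_n)$ and $\sum_n\Pro_0(H_n)\le\alpha$. If $\Pro=\Pro_0$, then $\sum_\cA e^{Z_n^\cA}\ge e^{-y}$ on $H_n$. Hence $\Pro(H_n)\le e^y\sum_\cA\Pro^\cA(H_n)$, and $\sum_n\Pro^\cA(H_n)\le\beta$ for each $\cA$. Summing over $n$ gives \eqref{com}. The other two bounds follow because $\Pro(\{\tau<\infty\}\setminus H)\le\gamma$.
\end{IEEEproof}

\begin{definition}
A \emph{scale} is a continuous, strictly increasing, unbounded function $\Psi:[1,\infty)\to(0,\infty)$ such that $\Psi(y')\sim\Psi(y)$ whenever $y'\sim y\to\infty$. Given a scale, we put
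\[
W_t=\frac{t}{\Psi(Y_t\vee1)} .
\]
\end{definition}

The setting of \cite{FT} corresponds to $\Psi(y)=y$. For any scale there is an $\varepsilon>0$ such that $\Psi((1+\varepsilon)y)/\Psi(y)$ is bounded, since otherwise a diagonal sequence would contradict the definition. Iterating, we find $C,\eta>0$ with
\begin{equation}\label{potter}
\Psi(sy)\le Cs^\eta\Psi(y),\qquad s,y\ge1 .
\end{equation}
We will also use that, for $y\ge1$ and $t\in\bN$,
\begin{equation}\label{TW}
\Pro(T(y)>t)\le\Pro(Y_t\le y)=\Pro\big(W_t\ge t/\Psi(y)\big).
\end{equation}

\begin{theorem}\label{Th:LB}
Suppose that $W_t$ converges in distribution to a finite random variable $\xi$. Then $\tau^*/\Psi(L)$ and $T(L+\kappa)/\Psi(L)$ converge in distribution to $\xi$ as $\alpha_{\max}\to0$, and for every $q>0$,
\[
\liminf_{\alpha_{\max}\to0}\frac{V_q(\alpha,\beta)}{\Psi(L)^q}\ge\Exp[\xi^q].
\]
\end{theorem}

\begin{IEEEproof}
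Let $u>0$ be a continuity point of the law of $\xi$, and let $t=\lfloor u\Psi(L)\rfloor$. Both for $y=L-\sqrt L$ and for $y=L+\kappa$ we have $t/\Psi(y)\to u$, so $\Pro(Y_t\le y)\to\Pro(\xi>u)$. The first choice and \eqref{com1} give
\[
\liminf_{\alpha_{\max}\to0}\ \inf_{(\tau,d)\in\ccab}\Pro(\tau>u\Psi(L))\ge\Pro(\xi>u).
\]
Integrating against $qu^{q-1}du$ and applying Fatou's lemma proves the lower bound. The second choice and \eqref{TW} give $\limsup\Pro(T(L+\kappa)>u\Psi(L))\le\Pro(\xi>u)$. Together with \eqref{dom}, these two estimates prove the convergence in distribution.
\end{IEEEproof}

\section{First-Order Asymptotic Optimality}\label{sec:first}

\subsection{A Necessary and Sufficient Condition}

The following theorem makes no assumption on the model.

\begin{theorem}\label{Th:iff}
Let $\Psi$ be a scale and $0<r\le\infty$. The following statements are equivalent.

(i) $W_t$ converges in distribution to some $\xi$, and $\sup_t\Exp[W_t^q]<\infty$ for every $0<q<r$.

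(ii) For every $0<q<r$, the ratios $\Exp[(\tau^*)^q]/\Psi(L)^q$ and $V_q(\alpha,\beta)/\Psi(L)^q$ have a common finite limit as $\alpha_{\max}\to0$.

(iii) For every $0<q<r$, the ratio $V_q(\alpha,\alpha)/\Psi(|\log\alpha|)^q$ has a finite limit as $\alpha\to0$.

\noindent The limits are then equal to $\Exp[\xi^q]$. In particular, for $I\in(0,\infty)$, relation \eqref{FO} holds for every $0<q<r$ if and only if
\begin{equation}\label{recip}
\lim_{t\to\infty}\Exp\Big|\frac{t}{Y_t\vee1}-\frac1I\Big|^q=0\quad\text{for every }0<q<r .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume the moment bounds in (i). By \eqref{TW} and Markov's inequality, for each $p<r$ we have $\Pro(T(y)>t)\le C(\Psi(y)/t)^p$ for all $y\ge1$ and $t\in\bN$. Therefore
\begin{equation}\label{UI}
\big\{(T(y)/\Psi(y))^q:\ y\ge1\big\}\ \text{is uniformly integrable for every }0<q<r .
\end{equation}
If all of (i) holds, then \eqref{dom}, \eqref{UI} and Theorem~\ref{Th:LB} give $\Exp[(\tau^*)^q]/\Psi(L)^q\to\Exp[\xi^q]$. Since $V_q\le\Exp[(\tau^*)^q]$, the lower bound of Theorem~\ref{Th:LB} yields (ii). Clearly (ii) implies (iii).

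Now assume (iii), and denote the limits by $m_q$. We derive (i) in three steps, using only tests with $\alpha=\beta=e^{-L}$.

\emph{Step 1: moment bounds.} Fix $0<p<r$. Since $V_p(e^{-L},e^{-L})$ is nondecreasing in $L$, there is a $C$ such that for every $L\ge1$ some test in $\ccab$ has $\Exp[\tau^p]\le C\Psi(L)^p$. Let $u\ge1$ and $t\in\bN$. If $t/u<\Psi(1)$, then $\Pro(W_t\ge u)=0$. Otherwise define $y\ge1$ by $\Psi(y)=t/u$, and take $L=y+p\log u\le y(1+p\log u)$. By \eqref{com1}, Markov's inequality and \eqref{potter},
\[
\Pro(W_t\ge u)=\Pro(Y_t\le y)\le C\frac{\Psi(L)^p}{t^p}+\frac{1+|\cP|}{u^p}\le C'\,\frac{(1+p\log u)^{\eta p}}{u^p}.
\]
As $p<r$ is arbitrary, the moment bounds in (i) hold, and hence so does \eqref{UI}.

\emph{Step 2: moments of $T(y)$.} By \eqref{dom}, $\Exp[T(L+\kappa)^q]\ge V_q(e^{-L},e^{-L})$. Thus $\liminf_{y\to\infty}\Exp[T(y)^q]/\Psi(y)^q\ge m_q$. For the reverse bound, take $L=y+\sqrt y$ and a test with $\Exp[\tau^q]\le V_q(e^{-L},e^{-L})+1$. Then $\Pro(\tau<T(y))\to0$ by \eqref{com2}, and \eqref{UI} gives
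\[
\Exp[T(y)^q]\le\Exp[\tau^q]+\Exp[T(y)^q;\ \tau<T(y)]\le(m_q+o(1))\Psi(y)^q .
\]

\emph{Step 3: convergence in distribution.} By \eqref{UI} and Step 2, the family $T(y)/\Psi(y)$ is tight, and each of its weak limit points $\xi$ as $y\to\infty$ has $\Exp[\xi^q]=m_q$ for $0<q<r$. By the uniqueness theorem for two-sided Laplace transforms, these numbers determine the law of $\log\xi$ on $\{\xi>0\}$, and hence the law of $\xi$. So $T(y)/\Psi(y)$ converges in distribution to $\xi$.

Let $u>0$ be a continuity point of this law, and for large $t$ define $y$ by $\Psi(y)=t/u$. Apply \eqref{com1} to $\tau^*$ with $L=y+\sqrt y$. With \eqref{dom} and \eqref{TW}, this gives
\[
\Pro(T(y)>t)\le\Pro(W_t\ge u)\le\Pro\big(T(y+\sqrt y+\kappa)>t\big)+o(1).
\]
Both outer expressions tend to $\Pro(\xi>u)$, which proves (i).

For the last assertion take $\Psi(y)=y$. If $\Exp[\xi^q]=I^{-q}$ for all $0<q<r$, then $\xi^{q/2}$ has variance zero, so $\xi=1/I$. For this $\xi$, statement (i) is equivalent to \eqref{recip}.
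\end{IEEEproof}

\begin{remark}\label{Rem:end}
The range $q<r$ cannot be replaced by $q\le r$. Let $K=1$. Suppose that i.i.d.\ Gaussian observations begin after a dead time $D$, which is announced at time one and is independent of them. Let $D$ have the same law under both hypotheses, with $\Pro(D>t)\sim t^{-r}/\log t$. Then $\Exp[(\tau^*)^r]\ge\Exp[D^r]=\infty$. Now let $\alpha=\beta$, stop at once if $D>\alpha^{-1/r}$, and otherwise run the SPRT with both levels $\alpha/2$. This test is in $\ccab$ for small $\alpha$, and $\Exp[D^r;D\le\alpha^{-1/r}]=O(\log L)$. Hence $V_q(\alpha,\alpha)\sim(L/I)^q$ for all $q\le r$.
\end{remark}

\subsection{Complete Convergence and Independent Increments}

We next recover both optimality results of \cite{FT} under weaker assumptions. If \eqref{left} holds, $1\le q\le r$, $n\in\bN$ and $x\le\delta n$, then
\begin{equation}\label{tail}
\Exp\big[(T(x)^q-n^q)^+\big]=\sum_{t\ge n}\big((t+1)^q-t^q\big)\Pro(T(x)>t)\le q2^{q-1}U_q(\delta),
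\end{equation}
because $T(x)>t\ge n$ implies $Y_t<x\le\delta t$.

\begin{theorem}\label{Th:suff}
(a) If \eqref{WLLN} holds and \eqref{left} holds for a real $r\ge1$, then \eqref{FO} holds for all $0<q\le r$. For these $q$, also $\Exp[T(x)^q]\sim(x/I)^q$ as $x\to\infty$.

(b) Suppose that each component $S$ of $Y$ has independent increments, and that $S_t/t$ converges in probability to a positive constant. Then \eqref{FO} holds for all $q>0$, where $I$ is the smallest of these constants.
\end{theorem}

\begin{IEEEproof}
(a) By \eqref{tail} with $n=\lceil x/\delta\rceil$, the variables $(T(x)/x)^r$ are uniformly integrable along every sequence $x\to\infty$. The claims now follow from Theorem~\ref{Th:LB} and \eqref{dom}.

(b) Let $S$ be a component with $S_t/t\to\mu>0$. Since $S$ is an LLR of $\Pro$ against another law, $\Exp[e^{-(S_t-S_s)}]=1$ for $s\le t$. By Jensen's inequality, $\Exp[e^{-\theta(S_t-S_s)}]\le1$ for $0\le\theta\le1$. Put $B_j=S_{2^{j+1}}-S_{2^j}$, so that $B_j/2^j\to\mu$ in probability. For $y\ge2$, the Cauchy--Schwarz inequality gives
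\[
\Exp[e^{-B_j/y}]\le e^{-\mu2^{j-1}/y}+\Pro(B_j\le\mu2^{j-1})^{1/2}.
\]
Given $p>0$, there is therefore an $M\ge1$ such that $\Exp[e^{-B_j/y}]\le2^{-p}$ whenever $y\ge2$ and $2^j\ge My$. At least $\log_2(t/(My))-2$ integers $j$ satisfy $My\le2^j\le t/2$. By independence,
\[
\Pro(S_t\le y)\le e\,\Exp[e^{-S_t/y}]\le e\,(4My/t)^p .
\]
Summing over the components, we get $\Pro(Y_t\le y)\le C(y/t)^p$ for all $y\ge1$. For $\Psi(y)=y$ this means $\sup_t\Pro(W_t\ge u)\le Cu^{-p}$. Hence Theorem~\ref{Th:iff} applies with $r=\infty$.
\end{IEEEproof}

\begin{remark}
Part (b) replaces the strong law of large numbers in \cite[Theorem 4.3]{FT} by the weak law. Its proof does not use the renewal lemma of that paper.
\end{remark}

\section{Second-Order Asymptotic Optimality}\label{sec:second}

We now estimate the excess
\[
R_q(\alpha,\beta)=\Exp[(\tau^*)^q]-V_q(\alpha,\beta)\ge0,
\]
for which \eqref{FO} gives the bound $o(L^q)$. We compare $\tau^*$ with an arbitrary competitor on the same sample path, so no expansion of either term is needed.

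\subsection{Occupation Times}

\begin{definition}
A process $S$ has \emph{linear occupation} with constants $(\lambda,\Gamma)$ if $\Exp[G(x)]\le\Gamma$ for every $x\in\bR$, where
\[
G(x)=\sup_{m\ge0}\Big(\#\{t\in\bN:\ |S_t-x|\le m\}-\lambda m\Big).
\]
\end{definition}

At each time, $Y$ equals one of its components. So if all components have linear occupation, then so does $Y$, and the constants add up.

\begin{lemma}\label{Lem:excess}
Suppose that $Y$ has linear occupation with constants $(\lambda,\Gamma)$, and that \eqref{left} holds for some $r\ge1$. Then for all $\alpha,\beta\in(0,1)$ and all $(\tau,d)\in\ccab$,
\begin{equation}\label{pathwise}
\Exp[(\tau^*-\tau)^+]\le\lambda\big\{1+2\kappa+\gamma(L+\kappa)\big\}+\Gamma+U_1(\delta).
\end{equation}
Moreover, for all $\alpha,\beta\le1/2$ and $1\le q\le r$,
\begin{equation}\label{SO}
R_q(\alpha,\beta)\le C\,(1+\gamma L)\,L^{q-1}.
\end{equation}
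\end{lemma}

\begin{IEEEproof}
Let $c=L+\kappa$. By \eqref{dom} and \eqref{tail}, $\Exp[(\tau^*)^r]<\infty$. With $H$ as in Lemma~\ref{Lem:com}, put $\Delta=\sup_{t\ge\tau}(c-Y_t)^+$ on $H$. Put $\Delta=c$ if the test stops with the wrong decision, and $\Delta=0$ if $\tau=\infty$. By \eqref{com}, $\Pro(H,\Delta>m)\le e^{2\kappa-m}$ for $m\ge0$, so
\[
\Exp[\Delta]\le\int_0^\infty\min(1,e^{2\kappa-m})\,dm+\gamma c=1+2\kappa+\gamma c .
\]
Every $t$ with $\tau\le t<\tau^*$ has $Y_t<c$, and therefore either $|Y_t-c|\le\Delta$ or $Y_t<0$. Hence
\[
(\tau^*-\tau)^+\le\lambda\Delta+G(c)+\#\{t\in\bN:Y_t<0\},
\]
where $G$ refers to $Y$. Taking expectations proves \eqref{pathwise}. Finally, with $n=\lceil c/\delta\rceil$,
\[
(\tau^*)^q\le\tau^q+qn^{q-1}(\tau^*-\tau)^++\big(T(c)^q-n^q\big)^+ ,
\]
and \eqref{SO} follows from \eqref{pathwise} and \eqref{tail}.
\end{IEEEproof}

The width $\Delta$ depends on the competitor and may be correlated with the path in any way. This is why the supremum over $m$ in the definition of $G$ must be inside the expectation.

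\subsection{Optimality when the LLRs Have Stationary Increments}

The key step is the following maximal inequality, which is proved in the Appendix.

\begin{lemma}\label{Lem:max}
Let $S_t=\zeta_1+\dots+\zeta_t$, where $(\zeta_t)$ is a strictly stationary real sequence. Suppose that $U=\sum_{t\ge1}\Pro(S_t\le\delta t)<\infty$ for some $\delta>0$. Then $S$ has linear occupation with constants $(4/\delta,\ 4+8U)$.
\end{lemma}

We say that $S$ has \emph{nearly stationary increments} if $\Exp[\sup_t|S_t-S'_t|]<\infty$, where $S'$ is the sequence of partial sums of some strictly stationary sequence. The process $S'$ need not be adapted. If every local LLR has this property under $\Pro_0^k$ and $\Pro_1^k$, then so does every component of $Y$ under every hypothesis, because a sum of independent stationary sequences is stationary.

\begin{theorem}\label{Th:stat}
Suppose that the components of $Y$ have nearly stationary increments and that \eqref{left} holds for some $r\ge1$. Then \eqref{SO} holds for all $1\le q\le r$.

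In particular, suppose that the local LLRs have nearly stationary increments and satisfy \eqref{complete} with $r=1$. Then for both the G-SLRT and the M-SLRT, all $\alpha,\beta\le1/2$ and all $\cA\in\cP$,
\begin{align*}
\Exp^\cA[\tau^*]&\le\inf_{(\tau,d)\in\ccab}\Exp^\cA[\tau]+C\big(1+\beta|\log\alpha|\big),\\
\Exp_0[\tau^*]&\le\inf_{(\tau,d)\in\ccab}\Exp_0[\tau]+C\big(1+\alpha|\log\beta|\big).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $S$ be a component, let $S'$ be as above, and put $\omega=\sup_t|S_t-S'_t|$. Since $S\ge Y$,
\[
\sum_{t\ge1}\Pro(S'_t\le\delta t/2)\le U_1(\delta)+\sum_{t\ge1}\Pro(\omega>\delta t/2)<\infty .
\]
By Lemma~\ref{Lem:max}, $S'$ has linear occupation with some constants $(\lambda,\Gamma)$. As $|S_t-x|\le m$ implies $|S'_t-x|\le m+\omega$, the process $S$ has linear occupation with constants $(\lambda,\Gamma+\lambda\Exp[\omega])$. Hence $Y$ has linear occupation, and Lemma~\ref{Lem:excess} applies.
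\end{IEEEproof}

\begin{remark}
The constant is explicit. If $Z^\cA$ has stationary increments under $\Pro=\Pro^\cA$, then Lemmas~\ref{Lem:excess} and~\ref{Lem:max} give, for the G-SLRT,
\[
R_1(\alpha,\beta)\le\frac4\delta\Big(1+2\log|\cP|+\beta\log\frac{|\cP|}{\alpha}\Big)+4+9U_1(\delta).
\]
\end{remark}

\begin{remark}
The order $1+\gamma L$ cannot be reduced, even for one channel with i.i.d.\ Gaussian data. There the overshoots have limit laws with positive densities on $(0,\infty)$, so for small $\alpha,\beta$ the error probabilities of $\tau^*$ are at most $\nu\alpha$ and $\nu\beta$ for some $\nu<1$ \cite[Ch.~VIII]{Siegmund}. A competitor may thus lower both thresholds by a constant, which reduces the mean by an amount bounded away from zero. It may instead stop at time one with probability $(1-\nu)\gamma$ and make the decision that is wrong under $\Pro$, which reduces the mean by an amount of order $\gamma L$.
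\end{remark}

\subsection{The Excess without Stationarity}

Under \eqref{complete} alone, the excess can be large at particular error levels, but it is small at most of them. Fix $c_0>0$, let $\beta=\alpha^{c_0}$, and regard $R_q$ as a function of $L$.

\begin{theorem}\label{Th:average}
(a) If \eqref{WLLN} and \eqref{left} hold with $r\ge1$, in particular under \eqref{complete}, then for $1\le q\le r$,
\begin{equation}\label{avg}
\limsup_{B\to\infty}\frac{1}{B^q\log B}\int_1^BR_q(L)\,dL\le\frac1{I^q}.
\end{equation}

(b) Let $K=1$ and $c_0=1$. There is a model that satisfies \eqref{complete} for every $r$ and attains equality in \eqref{avg} for every $q\ge1$.

(c) Let $K=1$ and $c_0=1$. For every positive function $w(L)=o(L)$, there is a model that satisfies \eqref{complete} for every $r$ and has $\limsup_{L\to\infty}R_1(L)/w(L)=\infty$.
\end{theorem}

\begin{IEEEproof}
We prove (a) here, and (b) and (c) in the Appendix. The function $f(x)=\Exp[T(x)^q]$ is finite and nondecreasing on $\bR$, and $f(x)\sim(x/I)^q$ by Theorem~\ref{Th:suff}(a). Let $h=\log B$, $1\le L\le B$ and $n=\lceil L/\delta\rceil$. For any test in $\ccab$, inequalities \eqref{com2} and \eqref{tail} give
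\begin{align*}
f(L-h)&\le\Exp[\tau^q]+\Exp\big[T(L-h)^q;\ \tau<T(L-h)\big]\\
&\le\Exp[\tau^q]+n^q\big(\gamma+|\cP|/B\big)+q2^{q-1}U_q(\delta).
\end{align*}
Since $\gamma$ is exponentially small in $L$, it follows from \eqref{dom} that
\[
R_q(L)\le f(L+\kappa)-f(L-h)+CB^{q-1},
\]
where $C$ does not depend on $L$ or $B$. Integrating and using the monotonicity of $f$, we obtain
\[
\int_1^BR_q(L)\,dL\le\int_{B-h}^{B+\kappa}f(x)\,dx+CB^q\le(h+\kappa)f(B+\kappa)+CB^q .
\]
This proves \eqref{avg}.
\end{IEEEproof}

By Markov's inequality, part (a) shows that for any $w(L)\to\infty$ we have $R_1(L)\le w(L)\log L$ outside a set of values of $L$ of density zero.

\section{Examples}\label{sec:ex}

We first show that second-order optimality holds in the three models used as examples in \cite[Sec.~VI]{FT}. For this we use another criterion for linear occupation, proved in the Appendix.

\begin{lemma}\label{Lem:cond}
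Let $S$ be adapted to a filtration $(\Gc_t)$, and let $F_t\in\Gc_t$ be events with $\sum_t\Pro(F_t^c)<\infty$. Suppose that there are $C,\theta,\varepsilon>0$ such that, for all $s,n\ge1$,
\[
\Exp\big[e^{-\theta(S_{s+n}-S_s)}\mathbf 1_{F_{s+n}}\,\big|\,\Gc_s\big]\le Ce^{-\varepsilon n}\quad\text{a.s.\ on }F_s .
\]
Then $S$ has linear occupation.
\end{lemma}

In particular, suppose that in each channel $k$, with natural filtration $(\Fc^k_t)$,
\begin{equation}\label{Hell}
\Exp_1^k\big[e^{-(Z^k_{s+n}-Z^k_s)/2}\,\big|\,\Fc_s^k\big]\le Ce^{-\varepsilon n},\qquad s\ge0,\ n\ge1 .
\end{equation}
The left side is the Hellinger affinity of the two conditional laws of the next $n$ observations. It is symmetric in the two hypotheses and multiplicative over channels. Thus Lemma~\ref{Lem:cond} applies to every component, with $\theta=1/2$ and $F_t$ the whole space. The case $s=0$ and Markov's inequality show that $\Pro(Y_t\le\delta t)$ decays exponentially for small $\delta$. Hence \eqref{Hell} implies \eqref{SO} for every $q\ge1$, under every hypothesis.

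\subsection{A Gaussian State-Space Model}

In the model of \cite[Sec.~VI-A]{FT}, the LLR increment of channel $k$ at time $t$ is independent of the past and has law $\mathcal N(\pm v_t^k/2,v_t^k)$. The numbers $v_t^k$ are computed by the Kalman filter. The left side of \eqref{Hell} equals $\exp(-\frac18\sum_{t=s+1}^{s+n}v_t^k)$. So \eqref{SO} holds for all $q\ge1$ whenever $\liminf_tv_t^k>0$ for every $k$.

\subsection{Autoregressions with Arbitrary Coefficients}

In each channel let $X_t=\rho X_{t-1}+\epsilon_t$, with $X_0=0$ and i.i.d.\ standard normal noise of density $\varphi$. The coefficient $\rho$ equals $\rho_0$ or $\rho_1$, which are any two distinct real numbers. With $D=\rho_1-\rho_0$ and $\bar\rho=(\rho_0+\rho_1)/2$,
\[
\sqrt{\varphi(y-\rho_0x)\varphi(y-\rho_1x)}=e^{-D^2x^2/8}\varphi(y-\bar\rho x).
\]
From any state $x$, the affinity over two steps is therefore at most
\[
\int e^{-D^2y^2/8}\varphi(y-\bar\rho x)\,dy\le(1+D^2/4)^{-1/2}<1 .
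\]
Iteration gives \eqref{Hell}, and hence \eqref{SO} for all $q\ge1$. This includes unit-root and explosive autoregressions, whereas \cite[Sec.~VI-B]{FT} gives first-order optimality for $|\rho_0|,|\rho_1|<1$.

\subsection{Invariant Sequential $t$-Tests}

Let the observations in each channel be i.i.d.\ normal with unknown variance and a given signal-to-noise ratio, and restrict attention to scale-invariant tests. The invariant LLR satisfies $|Z_t^k-t\,g_k(T_t^k)|\le C$, where $g_k$ is smooth and $T_t^k=\sum_{s\le t}X_s^k/(t\sum_{s\le t}(X_s^k)^2)^{1/2}$. Moreover, \eqref{complete} holds for every $r$; see \cite[Sec.~3.6.2]{TNB} and \cite[Sec.~VI-C]{FT}.

Let $v_t$ be the vector with entries $1$, $X_t^k$ and $(X_t^k)^2$, $1\le k\le K$. Put $\Sigma_t=v_1+\dots+v_t$ and $\mu=\Exp[v_1]$. Each component then satisfies $|S_t-h(\Sigma_t)|\le C$, where $h$ is positively homogeneous of degree one, is smooth near $\mu$, and has $\nabla h(\mu)\cdot\mu=h(\mu)>0$. Choose $\varepsilon>0$ so that $\chi_t=\nabla h(\mu)\cdot v_t-\varepsilon\|v_t\|$ has positive mean. Choose a ball around $\mu$ on which $\|\nabla h-\nabla h(\mu)\|\le\varepsilon$. By homogeneity, this bound holds on the convex cone generated by the ball.

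Let $F_t$ be the event that $\Sigma_t$ lies in this cone. By the mean value theorem,
\[
S_{s+n}-S_s\ge\chi_{s+1}+\dots+\chi_{s+n}-2C\quad\text{on }F_s\cap F_{s+n}.
\]
Since $\|v_1\|$ has a finite exponential moment, $\Pro(F_t^c)$ decays exponentially, and $\Exp[e^{-\theta\chi_1}]<1$ for small $\theta>0$. Lemma~\ref{Lem:cond} applies with the filtration of the raw observations, so \eqref{SO} holds for all $q\ge1$.

\subsection{Fading Channels}

Let $K=1$ and $X_t=ig_t+\epsilon_t$, where $i\in\{0,1\}$ indicates the signal and the noise is i.i.d.\ standard normal. The gains $g_t$ are observed, are independent of the noise, and have the same law under both hypotheses. Given the gains, $Y_t$ has law $\mathcal N(A_t/2,A_t)$, where $A_t=\sum_{s\le t}g_s^2$.

Suppose first that $1\le g_t\le2$. Then \eqref{Hell} holds, and so does \eqref{SO}. If $A_t/(2t)$ converges in distribution to $J$, then Theorem~\ref{Th:iff} applies with $r=\infty$, $\Psi(y)=y$ and $\xi=1/J$. It gives $\Exp[(\tau^*)^q]\sim V_q\sim L^q\,\Exp[J^{-q}]$, also when $J$ is random. For a specific case, let $g_t=2$ on $[2^j,2^{j+1})$ with probability $1/j$, independently for $j\ge1$, and let $g_t=1$ otherwise. Then $J=1/2$ and \eqref{FO} holds for all $q$. Yet $Y_t/t$ does not converge almost surely, by the Borel--Cantelli lemma, so \eqref{complete} fails for every $r$.

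Suppose next that $g_t$ is the indicator sequence of a stationary renewal process on $\bN$. The LLR then has stationary increments. If the gaps have infinite variance, the first renewal has infinite mean, and $\Exp[\tau^*]=\infty$. If they have finite variance, the first renewal has finite mean, and the Hsu--Robbins theorem \cite{HR} gives $\sum_t\Pro(A_t\le4\delta t)<\infty$ for small $\delta$. Also $\Pro(Y_t\le\delta t,\ A_t>4\delta t)\le e^{-\delta t/8}$, so Theorem~\ref{Th:stat} applies with $r=1$. In this family, the expected sample size is thus second-order optimal as soon as it is finite.

\section{Conclusion and Remarks}\label{sec:concl}

We have shown that the first-order theory of the G-SLRT and the M-SLRT is governed by the convergence of $t/\Psi(Y_t\vee1)$ and of its moments. This condition is necessary and sufficient on every range of moments $0<q<r$. By Remark~\ref{Rem:end}, the equivalence does not extend to $q=r$, where we have only the sufficient condition of Theorem~\ref{Th:suff}(a).

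We have also shown that complete convergence yields much more than first-order optimality. For $\beta=\alpha^{c_0}$, the excess expected sample size is bounded when the LLR increments are stationary. In general it is at most $(1+o(1))I^{-1}\log|\log\alpha|$ on average. The examples in Theorem~\ref{Th:average}(b) and (c) concern the thresholds of \cite{FT}, and we have not determined how much of this loss can be avoided by thresholds calibrated to the model.

\appendix[Proofs]

\begin{IEEEproof}[Proof of Lemma~\ref{Lem:max}]
Extend $(\zeta_t)$ to a stationary sequence indexed by $\bZ$, and define $S_t$ for $t\in\bZ$ by $S_0=0$ and $S_t-S_{t-1}=\zeta_t$. Let
\[
N^+=\#\{t\ge1:S_t\le\delta t\},\qquad N^-=\#\{t\ge1:-S_{-t}\le\delta t\}.
\]
Both have mean $U$. In particular, almost surely $S$ visits each bounded interval finitely often.

\emph{Step 1: crowded sets.} Call a finite nonempty set $B\subset\bZ$ \emph{crowded} if $\max_BS-\min_BS\le\delta|B|/2$. Let $D_i\ge1$ be the supremum of the sizes of the crowded sets that contain $i$.

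Let $B$ be crowded, with $0\in B$, and let it have $n^+$ positive and $n^-$ negative elements. If $n^+>N^+$, each of the $N^++1$ largest elements of $B$ is at least $n^+-N^+$, and one of them satisfies $S_t>\delta t$. Hence $\max_BS\ge\delta(n^+-N^+)$. This also holds if $n^+\le N^+$, because $S_0=0$. In the same way, $\min_BS\le-\delta(n^--N^-)$. Thus $|B|/2\ge|B|-1-N^+-N^-$, and so
\begin{equation}\label{D0}
\Exp[D_0]\le2\,\Exp[1+N^++N^-]=2+4U .
\end{equation}

\emph{Step 2: a pathwise bound.} Fix $x\in\bR$ and a finite set $M\subset[0,\infty)$ with $0\in M$. For $i\in\bZ$, let
\[
J_i(m)=\{j\in\bZ:\ |S_j-S_i-x|\le m\}.
\]
Let $m_i$ be the largest $m\in M$ with $|J_i(m)|>4m/\delta$, and put $J_i=J_i(m_i)$. If there is no such $m$, put $J_i=\varnothing$. Then
\begin{equation}\label{J0}
\max_{m\in M}\big(|J_0(m)|-4m/\delta\big)\le|J_0| .
\end{equation}
A nonempty $J_i$ is crowded, since the values of $S$ on it differ by at most $2m_i<\delta|J_i|/2$. For $j\in\bZ$, define the finite set
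\[
B_j=\{i\in\bZ:\ j\in J_i,\ |J_i|>D_i\}.
\]
We claim that $|B_j|\le D_j$. Suppose $B_j\ne\varnothing$, and choose $i\in B_j$ with the largest $m_i$. Every $i'\in B_j$ satisfies $|S_{i'}-(S_j-x)|\le m_{i'}\le m_i$. So the values of $S$ on $B_j$ differ by at most $2m_i<\delta|J_i|/2$. If $|B_j|\ge|J_i|$, then $B_j$ would be a crowded set containing $i$. This would give $D_i\ge|J_i|$, contrary to $i\in B_j$. Hence $|B_j|<|J_i|$. Finally, $J_i$ is crowded and contains $j$, so $|J_i|\le D_j$. This proves the claim.

\emph{Step 3: mass transport.} All the objects above depend only on differences of $S$, and their definitions commute with time shifts. By stationarity, $\Pro(0\in B_j)=\Pro(-j\in B_0)$. Summing over $j\in\bZ$,
\[
\Exp\big[|J_0|;\ |J_0|>D_0\big]=\sum_j\Pro(0\in B_j)=\Exp|B_0|\le\Exp[D_0].
\]
Hence $\Exp|J_0|\le2\Exp[D_0]\le4+8U$ by \eqref{D0}. Now let $M$ increase to the nonnegative rationals in \eqref{J0}, and use monotone convergence. The supremum over rational $m$ equals the supremum over real $m$, because $|J_0(m)|$ is nondecreasing in $m$. Since $J_0(m)$ contains every $t\ge1$ with $|S_t-x|\le m$, the lemma follows.
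\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{Lem:cond}]
Fix $x\in\bR$ and an integer $\lambda\ge(2\theta+1)/\varepsilon$. For $m\in\bN$, let $N_m$ be the number of times $t\ge1$ at which $F_t$ occurs and $|S_t-x|\le m$. The first such time $\rho$ is a stopping time. Conditioning on $\{\rho=s\}$ and using Markov's inequality,
\begin{align*}
\Exp[(N_m-\lambda m)^+]&\le\sum_{n\ge\lambda m}\Pro\big(\rho<\infty,\ F_{\rho+n},\ S_{\rho+n}-S_\rho\le2m\big)\\
&\le Ce^{2\theta m}\sum_{n\ge\lambda m}e^{-\varepsilon n}\le C'e^{-m},
\end{align*}
where $C'$ does not depend on $x$. Replacing a real $m\ge0$ by $\lfloor m\rfloor+1$ shows that
\[
G(x)\le\lambda+\sum_{m\in\bN}(N_m-\lambda m)^++\sum_{t\ge1}\mathbf 1_{F_t^c}.
\]
The mean of the right side is bounded uniformly in $x$.
\end{IEEEproof}

In the last two proofs, $K=1$ and $\tau_c=\inf\{t:|Z_t|\ge c\}$ is the stopping time of the symmetric SPRT. Both error probabilities of this test are at most $e^{-c}$, and $\tau^*=\tau_L$ when $\alpha=\beta=e^{-L}$.

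\begin{IEEEproof}[Proof of Theorem~\ref{Th:average}(b)]
Let $\zeta$ be uniform on $(0,1)$ and observed at time one, and put $v_j=\exp\sqrt{j+\zeta}$ for $j\ge0$. Let $M$ be an independent Brownian motion with variance $2$ per unit time, and with drift $+1$ under the alternative and $-1$ under the null. The value $M(v_j)$ is revealed at time $\lceil v_j\rceil$. Then $Z_t=M(v(t))$, where $v(t)$ is the largest $v_j\le t$, or zero if there is none. Since $v(t)/t\to1$ uniformly in $\zeta$, Gaussian tail bounds give \eqref{complete} for all $r$, with $I=1$.

The points $v_j$ have intensity $2v^{-1}\log v\le1$ on $(1,\infty)$, so
\[
\Pro_0\Big(\exists t:\ Z_t\ge c\Big)\le\int_1^\infty\frac{2\log v}{v}\,\Pro_0(M(v)\ge c)\,dv .
\]
For $v\le c/2$ we have $\Pro_0(M(v)\ge c)\le e^{-(c+v)^2/(4v)}\le e^{-9c/8}$. For $v\ge c/2\ge e$, the intensity is at most $4c^{-1}\log c$. Also $\int_0^\infty\Pro_0(M(v)\ge c)\,dv=e^{-c}$, because $M$ reaches $c$ with probability $e^{-c}$ and then spends mean time one above it. By symmetry, both error probabilities of $\tau_c$ are thus at most $5e^{-c}c^{-1}\log c$ for large $c$.

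Fix $\varepsilon\in(0,1)$ and let $h=(1-\varepsilon)\log B$. For large $B$ and all $L\in[\varepsilon B,B]$, the error probabilities of $\tau_{L-h}$ are then at most $e^{-L}$. The function $\phi(c)=\Exp[\tau_c^q]$ is nondecreasing, and $\phi(c)\sim c^q$ by Theorem~\ref{Th:suff}(a). Therefore
\begin{align*}
\int_1^BR_q(L)\,dL&\ge\int_{\varepsilon B}^B\big(\phi(L)-\phi(L-h)\big)\,dL\\
&\ge h\big(\phi(B-h)-\phi(\varepsilon B)\big)\sim(1-\varepsilon)(1-\varepsilon^q)B^q\log B .
\end{align*}
Letting $\varepsilon\to0$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Th:average}(c)]
We may assume that $w$ is bounded on bounded subsets of $[0,\infty)$. Let $t_0=0$ and $t_{j+1}=t_j+\ell_{j+1}$, where
\[
\ell_{j+1}=j+1+\big\lceil\sqrt{t_jw_j}\,\big\rceil,\qquad w_j=\sup_{t_j\le L\le t_j+1}w(L).
\]
Then $t_j\ge j^2/2$, $\ell_{j+1}/t_j\to0$ and $\ell_{j+1}/w_j\to\infty$. At each time $t_j$, $j\ge1$, we observe an independent binary variable that names the true hypothesis with probability $1/(1+e^{-\ell_j})$. An independent uniform variable, observed at time one, allows randomization.

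The process $Y$ jumps by $\ell_j$ at time $t_j$ if the observation is right, and by $-\ell_j$ if it is wrong. Let $Q$ be the sum of the $\ell_j$ over all wrong observations. Then $\Exp[e^{Q/2}]\le\prod_j(1+e^{-\ell_j/2})<\infty$ and $\pi:=\Pro(Q=0)>0$. Since $t_j-2Q\le Y_t\le t_j$ for $t_j\le t<t_{j+1}$, condition \eqref{complete} holds for all $r$, with $I=1$.

Let $j\ge1$ and $t_j<L<t_j+1$. On $\{Q=0\}$ we have $\tau_{t_j}=t_j$ and $\tau_L=t_{j+1}$. As $\tau_L\ge\tau_{t_j}$ always,
\[
\Exp[\tau_L]\ge\Exp[\tau_{t_j}]+\pi\ell_{j+1}.
\]
Write $e^{-L}=(1-s)e^{-t_j}+se^{-t_j-1}$. The test that uses $\tau_{t_j+1}$ with probability $s$, and $\tau_{t_j}$ otherwise, has both error probabilities at most $e^{-L}$. Its mean tends to $\Exp[\tau_{t_j}]$ as $L\downarrow t_j$. Hence $R_1(L)\ge\pi\ell_{j+1}/2$ for some $L\in(t_j,t_j+1)$. Since $\ell_{j+1}/w_j\to\infty$, the claim follows.
\end{IEEEproof}

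\end{document}
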